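\documentclass[letterpaper,10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\EE}{{\mathbb E}}
\newcommand{\EQ}{{\mathbb E}_{\mathbb Q}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{On strict contraction of continuous-time quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a dichotomy for the fidelity $F$ between a finite-dimensional quantum state and its filter, when the stochastic master equation has constant coefficients and is driven by Wiener processes. Either two initial states stay orthogonal forever, or the known sub-martingale inequality improves to a strict contraction of the mean infidelity $\EE(1-F)$ on every time interval. The contraction is uniform over all pairs of initial states, whatever their supports, and a rank condition decides which case occurs. If the mean infidelity at time $T$ is at most $\delta$ for every initial pair, then at time $3nT$ it is at most $9n\delta^n$ times its initial value, for every dimension and detection efficiency. In the contracting case, a model error of size $\varepsilon$ leaves a mean infidelity $O(\varepsilon^2)$ uniformly in time, up to an exponentially decaying transient.
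\end{abstract}

\section{Introduction}

A quantum filter turns the record of a continuous measurement into an estimate of the state of the measured system (see~\cite{BG} for the theory, which goes back to Davies and Belavkin). The filter has to be started from a guess, and one wants to know what becomes of the initial error. Amini, Mirrahimi and Rouchon~\cite{AMR} proved that the fidelity $F_t$ between the state and its estimate is a sub-martingale. Thus, for any two initial states,
\begin{equation}\label{eq:AMR}
\EE(1-F_t)\leq 1-F_0 .
\end{equation}
This extended results for pure states~\cite{Diosi} and for discrete time~\cite{Rouchon}. It was carried over to imperfect detectors and to jumps in~\cite{APR}.

\medskip

Later work has dealt mostly with the large-time limit. Convergence of the filter follows from observability~\cite{vH1} and, for perfect detectors, from purification~\cite{ABP}. For imperfect repeated measurements with an irreducible channel, a necessary and sufficient condition is given in~\cite{ABBP}. The closest quantitative result that we know is due to Bompais, Amini, Garrahan and Gu\c{t}\u{a}~\cite{BAGG}. They prove exponential convergence of the mean fidelity for perfect purifying measurements in discrete time. The theorems of~\cite{vH1,ABP,BAGG} need an absolute continuity condition on the initial states, and they do not lower the factor one in~\eqref{eq:AMR} uniformly over all pairs. For classical filters, a contraction in total variation is proved in~\cite{MY} under a joint condition on two Dobrushin coefficients.

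In this paper we determine exactly when the factor one can be lowered, for finite-dimensional diffusive models with constant coefficients. We bound the best factor in terms of the worst mean infidelity, with constants independent of the model and of the dimension. For perfect detectors, which is the setting of~\cite{AMR}, these two quantities agree within a factor $15$ at all times. Since the resulting estimate is linear in the initial error, it also controls filters built on a wrong model.

\medskip

Section~\ref{sec:main} presents the model and the results. Section~\ref{sec:proof} proves the main estimate, Theorem~\ref{thm:main}. Section~\ref{sec:proof2} derives the dichotomy and the robustness bound. In Section~\ref{sec:test} we find the exact rate for the two-level system simulated in~\cite{AMR}. The last section discusses extensions and limits.

\section{Main results}\label{sec:main}

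Let $1<N<\infty$ and let $\DD$ be the set of $N\times N$ density matrices. We take $\hbar=1$. The state $\rho_t$, the record $y_t=(y_t^1,\dots,y_t^m)$ and the filter $\widehat\rho_t$ obey
\begin{align}
d\rho_t&=\LL(\rho_t)\,dt+\sum_{\mu}\Lambda_\mu(\rho_t)\,dW^\mu_t,\qquad
dy_t^\mu=\Tr\big((L_\mu+L_\mu^\dag)\rho_t\big)dt+dW_t^\mu,\label{eq:state}\\
d\widehat\rho_t&=\LL(\widehat\rho_t)\,dt+\sum_{\mu}\Lambda_\mu(\widehat\rho_t)\Big(dy^\mu_t-\Tr\big((L_\mu+L_\mu^\dag)\widehat\rho_t\big)dt\Big),\label{eq:filter}
\end{align}
where
\begin{itemize}
\item $W^1,\dots,W^m$ are independent Wiener processes;
\item the Hamiltonian $H=H^\dag$, the observed couplings $L_1,\dots,L_m$ and the unobserved couplings $L'_1,\dots,L'_{m'}$ are constant matrices;
\item with $K=-iH-\frac12\sum_\mu L_\mu^\dag L_\mu-\frac12\sum_\nu L_\nu'^\dag L'_\nu$,
\begin{align*}
\LL(X)&=KX+XK^\dag+\sum_\mu L_\mu XL_\mu^\dag+\sum_\nu L'_\nu XL_\nu'^\dag,\\
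\Lambda_\mu(\rho)&=L_\mu\rho+\rho L_\mu^\dag-\Tr\big((L_\mu+L_\mu^\dag)\rho\big)\rho .
\end{align*}
\end{itemize}
Perfect detection means $m'=0$. A coupling $L$ detected with efficiency $\eta$ contributes the observed coupling $\sqrt\eta\,L$ and the unobserved coupling $\sqrt{1-\eta}\,L$.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\op$ for the Frobenius, trace and operator norms. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $F_t=F(\rho_t,\widehat\rho_t)$. Define the \emph{contraction factor} and the \emph{worst mean infidelity} by
\[
\kappa(t)=\sup_{\rho_0\neq\widehat\rho_0}\frac{\EE(1-F_t)}{1-F_0},\qquad
\delta(t)=\sup_{\rho_0,\widehat\rho_0}\EE(1-F_t),
\]
where the initial states range over all of $\DD$. If $\FF_t$ is the filtration of the record, the Markov property gives
\[
\EE(1-F_{s+t}\mid\FF_s)\leq\kappa(t)\,(1-F_s).
\]
The sub-martingale theorem of~\cite{AMR,APR} is the statement $\kappa\leq1$. Clearly $\delta\leq\kappa$ and $\kappa(s+t)\leq\kappa(s)\kappa(t)$. Hence the rate
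\[
\lambda=-\lim_{t\to\infty}\tfrac1t\log\kappa(t)\in[0,\infty]
\]
exists, and it is positive as soon as $\kappa(t)<1$ for some $t$.

\begin{thm}\label{thm:main}
For every model~\eqref{eq:state}--\eqref{eq:filter}, the following statements hold.
\begin{itemize}
\item[(a)] For every $T>0$ and every integer $n\geq1$,
\[
\kappa(3nT)\leq 9n\,\delta(T)^n .
\]
In particular $\lambda\geq\frac1{3T}\log\frac1{\delta(T)}$.
\item[(b)] $\kappa(2t)\leq12\,\delta(t)$ for all $t>0$, and $\limsup_{t\to\infty}\frac1t\log\delta(t)=-\lambda$.
\item[(c)] If $m'=0$, then $\delta(t)\leq\kappa(t)\leq15\,\delta(t)$ for all $t>0$.
\end{itemize}
\end{thm}

By (a), any positive lower bound on the mean fidelity at a single time, valid for all pairs, forces exponential contraction. By (b), asking for a bound proportional to the initial error costs nothing in the exponential rate.

For the trace distance and a fixed channel, the analogues of $\kappa$ and $\delta$ coincide. This is Dobrushin's formula (see~\cite{HR} for the quantum case), and it rests on linearity. Here the filter is nonlinear, and it is driven by a record whose law comes from the other state.

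\medskip

To decide when $\delta(T)<1$, let $\cS$ be the smallest complex subspace of $\CC^{N\times N}$ that contains $\II$ and is invariant under the maps
\begin{equation}\label{eq:maps}
X\mapsto\LL^\dag(X),\qquad X\mapsto L_\mu^\dag X+XL_\mu,\qquad X\mapsto L_\nu'^\dag X,\qquad X\mapsto XL'_\nu,
\end{equation}
where $\LL^\dag$ is the adjoint of $\LL$. It is reached after at most $N^2$ rounds of applying these maps.

\begin{thm}\label{thm:dich}
For every model~\eqref{eq:state}--\eqref{eq:filter}, the following are equivalent:
\begin{itemize}
\item[(i)] $\kappa(t)<1$ for every $t>0$;
\item[(ii)] $\delta(T)<1$ for some $T>0$;
\item[(iii)] $\cS\varphi=\CC^N$ for every nonzero vector $\varphi$;
\item[(iv)] $\LL$ has a unique stationary state, and the filter started at $\widehat\rho_0=\II/N$ satisfies $\EE(F_t)\to1$ for every $\rho_0$.
\end{itemize}
If they fail, there are two pure initial states for which $F_t=0$ almost surely at all times, so that $\kappa\equiv1$.
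\end{thm}

These conditions hold in each of the following cases.
\begin{itemize}
\item The model satisfies the observability rank condition of~\cite{vH1}. Then the first two kinds of maps in~\eqref{eq:maps} already generate $\CC^{N\times N}$ from $\II$.
\item Detection is perfect, the stationary state is unique, and no orthogonal projector $\pi$ of rank at least two has $\pi(L_\mu+L_\mu^\dag)\pi\in\mathbb R\pi$ for all $\mu$. Under this purification condition, $\EE(F_t)\to1$ whenever $\ker\widehat\rho_0\subset\ker\rho_0$~\cite[Proposition 3.1]{ABP}. This gives (iv).
\item Every detector has efficiency less than one and the stationary state is unique. Then each $L_\mu$ is a multiple of some $L'_\nu$, so $\cS$ does not change if all couplings are declared unobserved. The model so obtained satisfies (iv), because a unique stationary state attracts every orbit of $e^{t\LL}$ in $\DD$~\cite{SW}.
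\end{itemize}

For the last result, let $(J_k)$ be the list of all the $L_\mu$ and $L'_\nu$.

\begin{thm}\label{thm:robust}
Let the filter~\eqref{eq:filter} use the coefficients $H,J_k$, and assume that they satisfy the conditions of Theorem~\ref{thm:dich}. Fix $T>0$ and put $q=\sqrt{\kappa(T)}<1$. Let the state and the record obey~\eqref{eq:state} with other constant coefficients $\widetilde H,\widetilde J_k$, and let $\widetilde K$ be built from these as $K$ is from $H,J_k$. Put $D_k=\widetilde J_k-J_k$ and suppose that
\[
\Big\|\widetilde K-K+\sum_kJ_k^\dag D_k\Big\|_\op\leq\varepsilon,\qquad
\Big\|\sum_kD_k^\dag D_k\Big\|_\op\leq\varepsilon^2 .
\]
Then, for all $\rho_0,\widehat\rho_0\in\DD$ and all $t\geq0$,
\[
\sqrt{\EE(1-F_t)}\leq q^{\lfloor t/T\rfloor}\sqrt{1-F_0}+\frac{\sqrt{2T(1+T)}}{1-q}\,\varepsilon .
\]
\end{thm}

For small errors, $\varepsilon$ can be taken of the order of the largest error on a coefficient. The order $\varepsilon^2$ for the infidelity cannot be improved in general. Indeed, take a two-level system with $H=L_1=0$, $L_1'=\sigma_-$ and $\widetilde H=\varepsilon\sigma_y$. The filter tends to the ground state, and the Bloch equations give $1-F_t\to4\varepsilon^2/(1+8\varepsilon^2)$.

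\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has four steps.
\begin{itemize}
\item We pass to the linear equation and write the infidelity as a squared distance to a cone.
\item We show that the relative entropy contracts. This alone is not enough, since it can be infinite for arbitrarily close states.
\item We show that, after $n$ time windows, the state is close to a matrix whose entropy relative to the filter is controlled by $1-F_0$. This gives (a).
\item We prove an inequality for mixtures, which gives (b) and (c).
\end{itemize}

\medskip

\noindent{\bf Step 1.} Under a probability $\QQ$, let $y$ and $z$ be independent standard Wiener processes of dimensions $m$ and $m'$. Define the invertible matrices $M_{s,t}$ and the random maps $\Phi_{s,t}$ by $M_{s,s}=\II$ and
\begin{equation}\label{eq:linear}
\begin{gathered}
dM_{s,t}=\Big(K\,dt+\sum_\mu L_\mu\,dy_t^\mu+\sum_\nu L'_\nu\,dz_t^\nu\Big)M_{s,t},\\
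\Phi_{s,t}X=\EQ\big(M_{s,t}XM_{s,t}^\dag\mid y\big).
\end{gathered}
\end{equation}
We drop the index $s$ when $s=0$. The following facts are standard~\cite{BG}.

The maps $\Phi_{s,t}$ are completely positive, annihilate no state, and satisfy $\Phi_{s,t}\Phi_{r,s}=\Phi_{r,t}$. The map $\Phi_{s,s+t}$ is independent of $\FF_s$, has the law of $\Phi_t$, and has mean $e^{t\LL}$. The process $X_t=\Phi_tX$ solves
\[
dX_t=\LL(X_t)\,dt+\sum_\mu(L_\mu X_t+X_tL_\mu^\dag)\,dy_t^\mu .
\]
The law $\PP_{\rho_0}$ of the record in~\eqref{eq:state} has density $\Tr\Phi_t\rho_0$ with respect to $\QQ$ on $\FF_t$. The states $\rho_t$ and $\widehat\rho_t$ are $\Phi_t\rho_0$ and $\Phi_t\widehat\rho_0$ divided by their traces.

For $X,Y\geq0$ put
\[
f(X,Y)=\|\sqrt X\sqrt Y\|_1,\qquad \Delta(X,Y)=\Tr X\,\Tr Y-f(X,Y)^2,
\]
and, when the denominators are nonzero,
\[
g(X,Y)=\frac{\Delta(X,Y)}{\Tr Y},\qquad d(X,Y)^2=\frac{\Delta(X,Y)}{\Tr X\,\Tr Y}.
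\]
Thus $d=\sqrt{1-F}$ on $\DD$. It is a metric there~\cite{GLN}, and $\frac12\|\rho-\sigma\|_1\leq d(\rho,\sigma)$. The function $f$ is jointly concave, and
\begin{equation}\label{eq:FC}
f(X,Y)=\inf\Big\{\sum_x\sqrt{\Tr(E_xX)\Tr(E_xY)}\ :\ E_x\geq0,\ \sum_xE_x=\II\Big\};
\end{equation}
see~\cite[Chapter 9]{NC}.

We have $\EE(1-F_t)=\EQ\,g(\Phi_t\rho_0,\Phi_t\widehat\rho_0)$. Let $\Phi=\Phi_{s,s+t}$, and let $X,Y\geq0$ be $\FF_s$-measurable with $Y\neq0$. Homogeneity and independence give
\begin{align}
\EQ(\Tr\Phi X\mid\FF_s)&=\Tr X,\label{eq:trace}\\
\EQ(g(\Phi X,\Phi Y)\mid\FF_s)&\leq\delta(t)\Tr X,\label{eq:delta}\\
\EQ(g(\Phi X,\Phi Y)\mid\FF_s)&\leq\kappa(t)\,g(X,Y).\label{eq:kappa}
\end{align}

Call a rectangular matrix $V$ a \emph{factor} of $VV^\dag$. If $V$ and $G$ are factors of $X$ and $Y$ of the same size, then $f(X,Y)=\|G^\dag V\|_1$, which is Uhlmann's theorem. Expanding the square, we obtain
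\begin{equation}\label{eq:cone}
g(X,Y)=\min\big\{\|V-cGU\|^2:\ c\geq0,\ U\text{ unitary}\big\}.
\end{equation}
The minimum is attained when $U$ is a unitary polar factor of $G^\dag V$ and $c=f(X,Y)/\Tr Y$. In that case $c^2\|G\|^2=\|V\|^2-g(X,Y)$. A distance to a set is $1$-Lipschitz. So, adding zero columns if needed,
\begin{equation}\label{eq:lip}
\sqrt{g(VV^\dag,Y)}\leq\sqrt{g(V'V'^\dag,Y)}+\|V-V'\| .
\end{equation}
Applying~\eqref{eq:cone} to the initial states, we find $N\times N$ factors $R_0$ of $\rho_0$ and $G_0$ of $\widehat\rho_0$ such that
\begin{equation}\label{eq:init}
R_0=aG_0+V_0,\qquad a=\sqrt{F_0},\qquad\|V_0\|^2=1-F_0 .
\end{equation}

Finally, if $\Phi$ has Kraus operators $A_1,\dots,A_{N^2}$, put $V^+=[A_1V,\dots,A_{N^2}V]$. This operation is linear, and
\[
V^+(G^+)^\dag=\Phi(VG^\dag),\qquad(GB)^+=G^+(\II\otimes B).
\]
Kraus operators and polar factors are always chosen measurably.

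\medskip

\noindent{\bf Step 2.} For a Hermitian matrix $Z$ with positive and negative parts $Z_\pm$, let
\[
\omega(Z)=\min(\Tr Z_+,\Tr Z_-)=\tfrac12\big(\|Z\|_1-|\Tr Z|\big).
\]
For $X,Y\geq0$ with $Y\neq0$, let
\[
S(X,Y)=\int_0^\infty\omega(X-\gamma Y)\,\frac{d\gamma}\gamma .
\]
Frenkel's formula~\cite{Frenkel}, in the form of~\cite[Corollary 2.3 and Lemma 2.5]{HT}, says that on $\DD\times\DD$ this is the relative entropy $\Tr\rho(\log\rho-\log\sigma)$. The relative entropy is at least $-\log F\geq1-F$, by its monotonicity under measurements, Jensen's inequality and~\eqref{eq:FC}. Both $S$ and $g$ are homogeneous of degree one in $X$ and of degree zero in $Y$. Therefore
\begin{equation}\label{eq:gS}
g(X,Y)\leq S(X,Y).
\end{equation}

Hirche and Tomamichel~\cite{HT} used Frenkel's formula to bound the entropy contraction of a channel by its Dobrushin coefficient. The next proposition adapts their idea to filters.

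\begin{prop}\label{prop:entropy}
In the setting of~\eqref{eq:delta},
$\EQ(S(\Phi X,\Phi Y)\mid\FF_s)\leq\sqrt{\delta(t)}\,S(X,Y)$.
\end{prop}

\begin{proof}
By Tonelli's theorem, it suffices to show that $\EQ(\omega(\Phi Z)\mid\FF_s)\leq\sqrt{\delta(t)}\,\omega(Z)$ for $Z=X-\gamma Y$. Since $\omega$ is even, we may assume $\omega(Z)=\Tr Z_+$. If $Z_+=0$, both sides vanish.

Otherwise write $\Phi Z_+=p\rho$ and $\Phi Z_-=p'\sigma$ with $\rho,\sigma\in\DD$. The triangle inequality gives $\|p\rho-p'\sigma\|_1\leq|p-p'|+\min(p,p')\|\rho-\sigma\|_1$. Hence
\[
\omega(\Phi Z)\leq p\,d(\rho,\sigma)=\sqrt{\Tr(\Phi Z_+)\;g(\Phi Z_+,\Phi Z_-)} .
\]
We conclude by the Cauchy--Schwarz inequality,~\eqref{eq:trace} and~\eqref{eq:delta}.
\end{proof}

\begin{lem}\label{lem:order}
If $0\leq\ell\leq u$ and $\ell^2Y\leq Z\leq u^2Y$, then $S(Z,Y)\leq(u-\ell)^2\Tr Y$.
\end{lem}

\begin{proof}
We have $\omega(Z-\gamma Y)\leq\min\big((u^2-\gamma)_+,(\gamma-\ell^2)_+\big)\Tr Y$. The case $u=0$ is trivial. By homogeneity we may otherwise take $u^2=1+x$ and $\ell^2=1-x$. After integration, it remains to check that
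\[
(1+x)\log(1+x)+(1-x)\log(1-x)\leq2-2\sqrt{1-x^2}\qquad(0\leq x\leq1).
\]
Both sides vanish at $0$. Their derivatives at $x=\tanh\theta$ are $2\theta$ and $2\sinh\theta$.
\end{proof}

\medskip

\noindent{\bf Step 3.} At the end of each time window, we project the error term in~\eqref{eq:init} on the cone generated by the filter.

\begin{lem}\label{lem:split}
Let $T>0$ and $n\geq1$. There are $\FF_{nT}$-measurable factors $R_n$ of $\Phi_{nT}\rho_0$ and $G_n$ of $\Phi_{nT}\widehat\rho_0$, and $\FF_{nT}$-measurable matrices $B_n,V_n$, such that
\[
R_n=G_n(a\II+B_n)+V_n .
\]
Moreover, with $b_n=\|B_n\|_\op$ and $r_n=\EQ\|V_n\|^2$,
\[
r_n\leq\delta(T)^n(1-F_0),\qquad\EQ\big(b_n^2\|G_n\|^2\big)\leq n\,(1-F_0-r_n).
\]
\end{lem}

\begin{proof}
Start from~\eqref{eq:init} and $B_0=0$. At stage $k$, use the Kraus operators of $\Phi_{(k-1)T,kT}$ and set $R_k=R_{k-1}^+$, $G_k=G_{k-1}^+$. By~\eqref{eq:cone} we can write
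\[
V_{k-1}^+=c_kG_kU_k+V_k,
\]
where $c_k\geq0$, $U_k$ is unitary, and
\[
\|V_k\|^2=g\big(V_{k-1}^+(V_{k-1}^+)^\dag,G_kG_k^\dag\big),\qquad c_k^2\|G_k\|^2=\|V_{k-1}^+\|^2-\|V_k\|^2 .
\]
The decomposition of $R_k$ then holds with $B_k=\II\otimes B_{k-1}+c_kU_k$. In particular $b_n\leq c_1+\dots+c_n$.

By~\eqref{eq:delta}, $r_k\leq\delta(T)r_{k-1}$. Since $c_k$ is $\FF_{kT}$-measurable,~\eqref{eq:trace} gives
\[
\EQ(c_k^2\|G_n\|^2)=\EQ(c_k^2\|G_k\|^2)=r_{k-1}-r_k .
\]
Sum over $k$ and use $b_n^2\leq n\sum_kc_k^2$.
\end{proof}

With the matrices of this lemma, put
\begin{equation}\label{eq:XYZ}
X=R_nR_n^\dag,\qquad Y=G_nG_n^\dag,\qquad Z=G_n(a\II+B_n)(a\II+B_n)^\dag G_n^\dag .
\end{equation}
The singular values of $a\II+B_n$ lie between $\ell=(a-b_n)_+$ and $u=a+b_n$. Therefore
\begin{equation}\label{eq:sandwich}
\ell^2Y\leq Z\leq u^2Y,\qquad u-\ell\leq2b_n .
\end{equation}
Lemmas~\ref{lem:order} and~\ref{lem:split} give $\EQ S(Z,Y)\leq4n(1-F_0)$.

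Now run $2n$ further windows, and let $\Psi=\Phi_{nT,3nT}$. By~\eqref{eq:lip} and~\eqref{eq:gS},
\[
\sqrt{g(\Psi X,\Psi Y)}\leq\sqrt{\Tr\Psi(V_nV_n^\dag)}+\sqrt{S(\Psi Z,\Psi Y)} .
\]
The first term has mean square $r_n\leq\delta(T)^n(1-F_0)$. Proposition~\ref{prop:entropy}, applied $2n$ times, bounds the mean square of the second by $4n\,\delta(T)^n(1-F_0)$. By Minkowski's inequality,
\[
\EE(1-F_{3nT})\leq(1+2\sqrt n)^2\delta(T)^n(1-F_0)\leq9n\,\delta(T)^n(1-F_0).
\]
This proves (a).

\medskip

\noindent{\bf Step 4.} We need to compare two mixtures of the same components.

\begin{lem}\label{lem:mix}
For finitely many matrices $Y_i\geq0$ and numbers $u_i\geq0$,
\[
\Delta\Big(\sum_iu_i^2Y_i,\sum_iY_i\Big)\leq\sum_{i<j}(u_i-u_j)^2\Delta(Y_i,Y_j).
\]
\end{lem}

\begin{proof}
For numbers $p_i\geq0$, Lagrange's identity reads
\begin{equation}\label{eq:lagrange}
\Big(\sum_iu_i^2p_i\Big)\Big(\sum_ip_i\Big)=\Big(\sum_iu_ip_i\Big)^2+\sum_{i<j}(u_i-u_j)^2p_ip_j .
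\end{equation}
Given a measurement $(E_x)$, apply this with $p_i=\Tr(E_xY_i)$, take square roots and sum over $x$. The Euclidean triangle inequality and~\eqref{eq:FC} bound the square of this sum from below by
\[
\Big(\sum_iu_i\Tr Y_i\Big)^2+\sum_{i<j}(u_i-u_j)^2f(Y_i,Y_j)^2 .
\]
By~\eqref{eq:FC} again, this is a lower bound for $f(\sum_iu_i^2Y_i,\sum_iY_i)^2$. Subtract it from~\eqref{eq:lagrange} written for $p_i=\Tr Y_i$.
\end{proof}

\noindent\emph{Proof of (b).} We show that, for all $s,t>0$,
\begin{equation}\label{eq:rec}
\sqrt{\kappa(s+t)}\leq\sqrt{\delta(s)\kappa(t)}+\sqrt{6\,\delta(t)} .
\end{equation}
Use~\eqref{eq:XYZ} with $n=1$ and $T=s$, and put $\Theta=V_1V_1^\dag$. A prime denotes the image under $\Phi_{s,s+t}$.

Suppose first that $Z\neq0$. We have $\sqrt{\Tr X'}\leq\sqrt{\Tr Z'}+\sqrt{\Tr\Theta'}$. Two uses of the triangle inequality for $d$ then give
\begin{align}
\sqrt{g(X',Y')}&\leq\sqrt{g(X',Z')}+\big(\sqrt{\Tr Z'}+\sqrt{\Tr\Theta'}\big)\,d(Z',Y')\nonumber\\
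&\leq\sqrt{g(X',Z')}+\sqrt{g(Z',Y')}+\sqrt{g(\Theta',Z')}+\sqrt{g(\Theta',Y')}.\label{eq:four}
\end{align}
If $Z=0$, then $X=\Theta$, and~\eqref{eq:four} holds with the first three terms set to zero.

By~\eqref{eq:lip}, $g(X,Z)\leq\|V_1\|^2$. So the first term has mean square at most $\kappa(t)r_1$, by~\eqref{eq:kappa}. Each of the last two has mean square at most $\delta(t)r_1$, by~\eqref{eq:delta}.

For the second term,~\eqref{eq:sandwich} allows us to write $Y=Y_1+Y_2$ and $Z=u^2Y_1+\ell^2Y_2$ with $Y_1,Y_2\geq0$. If one $Y_i$ vanishes, so does this term. Otherwise Lemma~\ref{lem:mix} gives
\[
g(Z',Y')\leq4b_1^2\min\big(g(Y_1',Y_2'),\,g(Y_2',Y_1')\big).
\]
One of the $Y_i$ has trace at most $\frac12\|G_1\|^2$. By~\eqref{eq:delta} and Lemma~\ref{lem:split}, the second term thus has mean square at most $2\delta(t)(1-F_0-r_1)$. Altogether,
\[
\sqrt{\EE(1-F_{s+t})}\leq\sqrt{\kappa(t)r_1}+\sqrt{\delta(t)}\,\Big(\sqrt{2(1-F_0-r_1)}+2\sqrt{r_1}\Big).
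\]
The last bracket is at most $\sqrt{6(1-F_0)}$, and $r_1\leq\delta(s)(1-F_0)$. This proves~\eqref{eq:rec}.

Taking $s=t$ gives $\kappa(2t)\leq(1+\sqrt6)^2\delta(t)\leq12\,\delta(t)$. Next, suppose that $\delta(t)\leq e^{-\lambda't}$ for all $t\geq T$, and put $x=e^{-\lambda'T/2}$. By~\eqref{eq:rec},
\[
\sqrt{\kappa((n+1)T)}\leq x\sqrt{\kappa(nT)}+\sqrt6\,x^n .
\]
Hence $\sqrt{\kappa(nT)}=O(nx^n)$ and $\lambda\geq\lambda'$. Together with $\delta\leq\kappa$, this proves (b).

\medskip

\noindent\emph{Proof of (c).} Here $\Phi_tX=M_tXM_t^\dag$. Multiply~\eqref{eq:init} on the right by a unitary matrix, chosen so that no column $w_i$ of $G_0$ vanishes. Let $v_i$ be the columns of $V_0$, and write
\[
M_tv_i=c_iM_tw_i+e_i,\qquad c_i\in\CC,\quad e_i\perp M_tw_i .
\]
Put $Y_i=\Phi_t(w_iw_i^\dag)$, $Y=\sum_iY_i=\Phi_t\widehat\rho_0$ and $Z=\sum_i|a+c_i|^2Y_i$. Since $\|e_i\|^2=g(\Phi_t(v_iv_i^\dag),Y_i)$, we have $\EQ\|e_i\|^2\leq\delta(t)\|v_i\|^2$. The columns of $M_tR_0$ are $(a+c_i)M_tw_i+e_i$, so by~\eqref{eq:lip}
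\begin{equation}\label{eq:perfect}
\sqrt{g(\Phi_t\rho_0,Y)}\leq\Big(\sum_i\|e_i\|^2\Big)^{1/2}+\sqrt{g(Z,Y)} .
\end{equation}

Apply Lemma~\ref{lem:mix} with $u_i=|a+c_i|$, noting that $(u_i-u_j)^2\leq2|c_i|^2+2|c_j|^2$. As $Y_i$ has rank one, $\Delta(Y_i,\cdot)$ is additive. Therefore
\[
g(Z,Y)\leq\frac2{\Tr Y}\sum_i|c_i|^2\Delta(Y_i,Y)=2\sum_ig(|c_i|^2Y_i,Y).
\]
By~\eqref{eq:lip}, $\sqrt{g(|c_i|^2Y_i,Y)}\leq\|e_i\|+\sqrt{g(\Phi_t(v_iv_i^\dag),Y)}$. The right side has mean square at most $4\delta(t)\|v_i\|^2$. Thus $\EQ\,g(Z,Y)\leq8\delta(t)(1-F_0)$, and~\eqref{eq:perfect} gives $\kappa(t)\leq(1+\sqrt8)^2\delta(t)\leq15\,\delta(t)$. Theorem~\ref{thm:main} is proved. \qed

\section{Proofs of Theorems~\ref{thm:dich} and~\ref{thm:robust}}\label{sec:proof2}

Theorem~\ref{thm:dich} follows from Theorem~\ref{thm:main} and three lemmas.

\begin{lem}\label{lem:rank}
If (iii) holds, then $\delta(T)<1$ for all $T>0$. If (iii) fails, some pair of pure states has $F_t=0$ almost surely at all times.
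\end{lem}

\begin{proof}
Given vectors $\psi$ and $\varphi$, let $\psi_t=M_t\psi$. Define $\varphi_t$ in the same way, with the same $y$ and an independent copy $\bar z$ of $z$. Then
\begin{equation}\label{eq:overlap}
\EQ|\psi_t^\dag\varphi_t|^2=\EQ\Tr\big(\Phi_t(\psi\psi^\dag)\,\Phi_t(\varphi\varphi^\dag)\big).
\end{equation}
By It\^o's formula, the linear form $\xi_t(X)=\psi_t^\dag X\varphi_t$ satisfies
\begin{multline}\label{eq:xi}
d\xi_t(X)=\xi_t\Big(\LL^\dag(X)-\sum_\nu L_\nu'^\dag XL'_\nu\Big)dt+\sum_\mu\xi_t(L_\mu^\dag X+XL_\mu)\,dy_t^\mu\\
+\sum_\nu\xi_t(L_\nu'^\dag X)\,dz_t^\nu+\sum_\nu\xi_t(XL'_\nu)\,d\bar z_t^\nu .
\end{multline}

If (iii) fails, take unit vectors with $\psi\perp\cS\varphi$. The restriction of $\xi_t$ to $\cS$ solves a closed linear equation with zero initial value. So $\xi_t(\II)=0$, and~\eqref{eq:overlap} shows that the two trajectories stay orthogonal.

Suppose now that $\delta(T)=1$. By dominated convergence, $\EE(F_T)$ is continuous on the compact set $\DD\times\DD$, so it vanishes for some pair. By the sub-martingale property, $\EE(F_t)=0$ on $[0,T]$. Choose nonzero vectors with $\psi\psi^\dag\leq\rho_0$ and $\varphi\varphi^\dag\leq\widehat\rho_0$. By~\eqref{eq:overlap}, $\xi_t(\II)=0$ on $[0,T]$.

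If $\xi_t(X)$ vanishes on $[0,T]$, so does each continuous coefficient in~\eqref{eq:xi}. The space of such $X$ is therefore invariant under~\eqref{eq:maps}, and it contains $\cS$. At $t=0$ this gives $\psi\perp\cS\varphi$, so (iii) fails.
\end{proof}

The ratio defining $\kappa$ is singular when the two states merge. As in the treatment of purity in~\cite{BAGG}, we follow a maximizing sequence to its limiting direction.

\begin{lem}\label{lem:zeroone}
If $\kappa(T)=1$ for some $T>0$, then $\kappa(t)=1$ for all $t$.
\end{lem}

\begin{proof}
For matrices $G\neq0$ and $V$ of the same size, put
\[
x=\re\Tr(G^\dag V),\qquad A=\tfrac1{2i}(G^\dag V-V^\dag G),\qquad h(G,V)=x^2+\|A\|^2 .
\]
Let $R=aG+bV$ with $a,b$ real. In an orthonormal eigenbasis of $A$, the imaginary parts of the diagonal entries of $G^\dag R$ are the eigenvalues of $bA$. Their real parts add up to $a\|G\|^2+bx$. Hence
\[
\|G^\dag R\|_1^2\geq\Big(\sum_j|(G^\dag R)_{jj}|\Big)^2\geq(a\|G\|^2+bx)^2+b^2\|A\|_1^2 .
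\]
On the other hand, $\|R\|^2\|G\|^2=(a\|G\|^2+bx)^2+b^2(\|V\|^2\|G\|^2-x^2)$. Thus
\begin{equation}\label{eq:gain}
g(RR^\dag,GG^\dag)\leq b^2\Big(\|V\|^2-\frac{h(G,V)}{\|G\|^2}\Big).
\end{equation}

Take a sequence of pairs along which $\EE(1-F_T)/(1-F_0)\to1$. By the sub-martingale property, the same limit holds at each time $t\leq T$. Write~\eqref{eq:init} for the $j$-th pair as $R^j=a_jG^j+b_jV^j$, with $\|G^j\|=\|V^j\|=1$ and $b_j^2=1-F_0$. Passing to a subsequence, assume $(G^j,V^j)\to(G,V)$.

Let $+$ refer to $\Phi_t$, and put $h_t=h(G^+,V^+)$. Apply~\eqref{eq:gain} to $(G^j)^+$ and $(V^j)^+$, take expectations and use Fatou's lemma. This gives $h_t=0$ almost surely, for each $t\leq T$. Now
\[
h_t=\big(\re\Tr\Phi_t(VG^\dag)\big)^2+\tfrac12\Tr\big(\Phi_t(GG^\dag)\Phi_t(VV^\dag)\big)-\tfrac12\re\Tr\big(\Phi_t(VG^\dag)^2\big)
\]
is a real quadratic form in $\Phi_t$. The second moments of $\Phi_t$ solve a linear differential equation with constant coefficients, so $\EQ h_t$ is analytic in $t$. Hence $h_t=0$ almost surely for every $t>0$.

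Fix any $t>0$. Almost surely, $(G^+)^\dag V^+$ is Hermitian and traceless, and its range lies in that of $(G^+)^\dag G^+$. Put $R_b=G+bV$. Then $(G^+)^\dag R_b^+\geq0$ for all $b>0$ below a random threshold. For these $b$, its trace norm is $\|G^+\|^2$, and
\[
g\big(\Phi_t(R_bR_b^\dag),\Phi_t(GG^\dag)\big)=b^2\|V^+\|^2 .
\]
For every $b>0$, the left side has mean at most $\kappa(t)b^2$, by~\eqref{eq:kappa} and~\eqref{eq:gain}. Fatou's lemma as $b\to0$ gives $1=\EQ\|V^+\|^2\leq\kappa(t)$.
\end{proof}

The next proof adapts Furstenberg's argument on subspaces of extremal dimension~\cite{Furst}.

\begin{lem}\label{lem:equiv}
If $\LL$ has a unique stationary state, the laws $\PP_\rho$, $\rho\in\DD$, of the whole record $(y_t)_{t\geq0}$ are mutually absolutely continuous.
\end{lem}

\begin{proof}
For an event $\Gamma$, the probability $\PP_\rho(\Gamma)$ is affine in $\rho$. So it equals $\Tr(\rho E(\Gamma))$ for a matrix $0\leq E(\Gamma)\leq\II$. Put $\PP_*=\PP_{\II/N}$; then $\PP_\rho\leq N\PP_*$.

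We must show that every nonzero $E(\Gamma)$ is invertible. If not, choose a nonzero $E(\Gamma)$ whose kernel $\VV$ has the largest possible dimension $k\geq1$. Let $\Pi$ be the orthogonal projector on $\VV$, and let $p_0=\PP_*(\Gamma)>0$.

Let $\mathcal G$ be the family of $k$-dimensional subspaces annihilated by some $E(\Gamma')$ with $\PP_*(\Gamma')\geq p_0/(2N)$. If $\Gamma'$ and $\Gamma''$ correspond to distinct subspaces, $E(\Gamma'\cap\Gamma'')$ annihilates their sum. It is then zero, by maximality of $k$. Hence $\mathcal G$ is finite.

Let $\Gamma_t$ be the set of continuations of $(y_s)_{s\leq t}$ that produce a record in $\Gamma$. The Markov property gives $\PP_\rho(\Gamma\mid\FF_t)=\Tr(\rho_tE(\Gamma_t))$. Taking $\rho=\Pi/k$, we get
\begin{equation}\label{eq:kill}
E(\Gamma_t)M_t\VV=0\qquad\QQ\text{-almost surely.}
\end{equation}
The process $p_t=\PP_*(\Gamma\mid\FF_t)$ has a continuous version, because $p_t\Tr\Phi_t(\II/N)$ is a martingale in a Brownian filtration under $\QQ$. Also $p_t\leq N\PP_*(\Gamma_t)$.

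Let $\tau>0$ be the first time at which $p_t=p_0/2$. By~\eqref{eq:kill}, $M_t\VV\in\mathcal G$ for rational $t<\tau$. Since $\mathcal G$ is finite and $M_t$ is continuous, $(\II-\Pi)M_t\Pi=0$ on $[0,\tau)$. The drift and diffusion coefficients of this process must vanish at $t=0$. So $K$ and all the couplings leave $\VV$ invariant.

It follows that $\VV$ supports a stationary state, and that $M_t\VV=\VV$ for all $t$. By~\eqref{eq:kill}, $E(\Gamma_t)\leq\II-\Pi$. Therefore
\[
p_0\leq\Tr\big((\II-\Pi)\,e^{t\LL}(\II/N)\big)\qquad\text{for all }t .
\]
The time averages of $e^{t\LL}(\II/N)$ converge to the unique stationary state, which is supported in $\VV$. This forces $p_0=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Lemma~\ref{lem:rank} gives the equivalence of (ii) and (iii), and the last assertion. Since $\delta\leq\kappa$, (i) implies (ii). Under (ii), Theorem~\ref{thm:main}(a) gives $\kappa(t)\to0$, and Lemma~\ref{lem:zeroone} yields (i).

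Under (ii) we thus have $\EE(F_t)\to1$ for all pairs. Suppose there were two stationary states, with difference $Z\neq0$. Then $Z=e^{t\LL}Z_+-e^{t\LL}Z_-$, and the traces of these two positive terms add up to $\|Z\|_1$. This forces $e^{t\LL}Z_\pm=Z_\pm$. Since $\Phi_tZ_\pm\geq0$ has mean $Z_\pm$, its support lies in that of $Z_\pm$. The two trajectories would stay orthogonal, contradicting (ii). So (iv) holds.

Finally assume (iv), and let $\rho_t^*$ be the filter started at $\II/N$. Then $d(\rho_t,\rho_t^*)\to0$ in $\PP_{\rho_0}$-probability and $d(\widehat\rho_t,\rho^*_t)\to0$ in $\PP_{\widehat\rho_0}$-probability. By Lemma~\ref{lem:equiv}, the second convergence also holds under $\PP_{\rho_0}$. So $\EE(F_t)\to1$ for every pair, and Lemma~\ref{lem:rank} gives (iii).
\end{proof}

For robustness, we sum the errors made on successive windows, as is done for classical filters in~\cite{CvH}.

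\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Define $\widetilde M$ and $\widetilde\Phi$ by~\eqref{eq:linear}, with the true coefficients and the same $y,z$. Let $X\in\DD$ and $v(r)=\EQ\|(\widetilde M_r-M_r)\sqrt X\|^2$. We have $K+K^\dag+\sum_kJ_k^\dag J_k=0$ and $\EQ\|\widetilde M_r\sqrt X\|^2=1$. It\^o's formula and the assumptions therefore give
\[
v'\leq2\varepsilon\sqrt v+\varepsilon^2\leq v/T+(1+T)\varepsilon^2 .
\]
Hence $v(r)\leq C^2\varepsilon^2$ for $r\leq T$, where $C^2=2T(1+T)$.

By Uhlmann's theorem, $\widetilde\Phi_rX$ and $\Phi_rX$ have factors at squared distance
\[
\Tr\widetilde\Phi_rX+\Tr\Phi_rX-2f(\widetilde\Phi_rX,\Phi_rX)\leq\EQ\big(\|(\widetilde M_r-M_r)\sqrt X\|^2\mid y\big).
\]
The inequality follows from the joint concavity of $f$ and from $f(VV^\dag,GG^\dag)\geq\re\Tr(G^\dag V)$.

Let $e(t)^2=\EE(1-F_t)=\EQ\,g(\widetilde\Phi_t\rho_0,\Phi_t\widehat\rho_0)$. On the window $[s,s+r]$, replace $\widetilde\Phi_{s,s+r}$ by $\Phi_{s,s+r}$. Estimate the change by~\eqref{eq:lip} and the above bound, conditionally on $\FF_s$. Then~\eqref{eq:kappa} gives
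\[
e(s+r)\leq\sqrt{\kappa(r)}\,e(s)+C\varepsilon\qquad(0\leq r\leq T).
\]
Apply this once with $r=t-\lfloor t/T\rfloor T$, and then $\lfloor t/T\rfloor$ times with $r=T$.
\end{proof}

\section{Test on a two-level system}\label{sec:test}

Take $N=2$, $m=1$, $m'=0$, $L_1=\sigma_z$ and $H=\beta\sigma_y$ with $\beta\neq0$. The case $\beta=1$ is simulated in~\cite{AMR}. We show that there is a constant $C_\beta$ such that
\begin{equation}\label{eq:exact}
e^{-2t}\leq\kappa(t)\leq C_\beta\,e^{-2t}\qquad(t\geq0).
\end{equation}
So $\lambda=2$ for every $\beta\neq0$. For $\beta=0$ the eigenstates of $\sigma_z$ stay orthogonal, and $\kappa\equiv1$.

In dimension two, $f(X,Y)^2=\Tr(XY)+2\sqrt{\det X\det Y}$. Hence
\[
\Delta(X,Y)=\det(X+Y)-\big(\sqrt{\det X}+\sqrt{\det Y}\big)^2,
\]
and $\Phi_t$ multiplies $\Delta$ by $|\det M_t|^2$. We have $M_t=e^{-t}A_t$, where $A_t$ is real, has determinant one, and solves the Stratonovich equation $dA_t=-i\beta\sigma_yA_t\,dt+\sigma_zA_t\circ dy_t$. Therefore
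\[
\EE(1-F_t)=(1-F_0)\,e^{-2t}\;\EQ\frac1{\Tr(A_t^\dag A_t\widehat\rho_0)} .
\]
The last expectation is convex in $\widehat\rho_0$ and depends only on its real part. So
\[
\kappa(t)=e^{-2t}\max_\theta u(t,\theta),\qquad u(t,\theta)=\EQ\big\|A_t(\cos\theta,\sin\theta)^{\mathsf T}\big\|^{-2}.
\]

In polar coordinates, the backward Kolmogorov equation for $u$ reads
\[
\partial_tu=\beta\,\partial_\theta u+\tfrac12\,\partial_\theta\big(\sin2\theta\;\partial_\theta(u\sin2\theta)\big),\qquad u(0,\cdot)=1 .
\]
This is the forward equation of the diffusion $d\theta=-\beta\,dt+\sin2\theta\circ dw$ on the circle. Thus $u/2\pi$ is a probability density, and $\max_\theta u\geq1$. Since $\beta\neq0$ and the zeros of $\sin2\theta$ are simple, this diffusion satisfies H\"ormander's parabolic bracket condition. Its transition density at time one is therefore smooth and bounded, which bounds $u$ for $t\geq1$. With $\kappa\leq1$ for $t\leq1$, this proves~\eqref{eq:exact}.

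\section{Concluding remarks}

The proof of Theorem~\ref{thm:main}(a) uses little of the model. On each window, it needs a completely positive random map that annihilates no state and satisfies~\eqref{eq:trace} and~\eqref{eq:delta}. Under these assumptions it also covers discrete time, time-varying coefficients and feedback. If~\eqref{eq:delta} holds on the $k$-th window with a constant $\delta_k$, whatever the past record, Steps 2 and 3 give after $n+p$ windows
\[
\EE(1-F)\leq\Big(\prod_{k=1}^n\delta_k^{1/2}+2\sqrt n\prod_{k=n+1}^{n+p}\delta_k^{1/4}\Big)^2(1-F_0).
\]

We do not claim that the numerical constants in Theorem~\ref{thm:main} are optimal. Models with several stationary states, such as non-demolition measurements, have $\kappa\equiv1$. For them the factor one in~\eqref{eq:AMR} is the best uniform one, and convergence under a support condition, as in~\cite{ABP,BAGG}, is a separate property that our results do not address. The role of uniqueness in condition (iv) has a classical counterpart: the Wonham filter converges from all initial laws exactly when the signal has a single ergodic class~\cite{vH2}.

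\end{document}
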